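# Computing Responsibility in SQL: A Decidable Dichotomy for Unions of Conjunctive Queries over Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

The causes of a query answer can be retrieved by a relational query, but users need them ranked by responsibility. Meliou, Gatterbauer, Moore and Suciu asked whether responsibility, when it is in PTIME, can also be computed in SQL, and gave one query for which it is hard for logspace. We determine for which queries it can. Here SQL means non-recursive queries with aggregation and arithmetic that compare data values only for equality.

Our main result covers all unions of conjunctive queries, with self-joins and constants, over databases that may contain duplicates. We define a decidable class of *modular* queries. For these, one inclusion–exclusion recurrence yields an SQL query for all responsibilities and a linear-time algorithm for the most responsible causes. For every other query, no SQL query finds even the most responsible causes. This needs no complexity assumption. Recognizing such a cause is then at least as hard as maximum flow, and so P-hard when multiplicities are written in binary. The same boundary holds for resilience.

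Our second result treats self-join-free conjunctive queries over duplicate-free databases, with each relation declared endogenous or exogenous. There, responsibility is either expressible in SQL, or inexpressible and at least as hard as bipartite matching.

## 1 Introduction

A user who is surprised by a query answer wants a short list of the tuples that explain it. Meliou, Gatterbauer, Moore and Suciu [18] proposed to produce this list by finding the *causes* of the answer and ranking them by *responsibility*. A tuple is highly responsible if few other tuples must be deleted before the answer depends on it alone.

For conjunctive queries, they showed that the database system can find the causes itself, by running a relational query. They then asked whether SQL can also compute responsibility in the PTIME cases, and exhibited a query for which the problem is hard for logspace. Later work has concentrated on the boundary between PTIME and NP-hardness [4, 5, 9, 10, 17], using network flows and linear programming. To our knowledge, the queries whose causes can be ranked in SQL have not been characterized, even without self-joins.

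**Example 1.1 (Two unions).** Consider the Boolean queries

$$q_1 = R(x)S(x,y)\ \vee\ S(x,y)T(y),$$

$$\begin{aligned}q_2 = {}& R(x)S_1(x,y)S_2(x,y)\ \vee\ S_1(x,y)S_3(x,y)\\ &\vee\ S_2(x,y)S_4(x,y)\ \vee\ S_3(x,y)S_4(x,y)T(y)\end{aligned}$$

over tables with duplicates. In both, a chain of disjuncts links $R(x)$ to $T(y)$. Neither has a separator variable, and both are #P-hard on probabilistic databases [8]. Yet ranking the causes of $q_1$ is at least as hard as maximum flow, while the causes of $q_2$ can be ranked by nested `GROUP BY` queries. The reason is a numerical cancellation, shown in Example 3.6.

A classification has to account for all such cancellations. Ours rests on three ideas.

(1) *Labelings.* For a hierarchical query, a way of making the query false can be described by finitely many choices at each value, each pair of values, and so on. Each choice can be enforced by adding exogenous tuples.

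(2) *Modularity.* Suppose that the costs of any two simultaneously available choices always add. Then the optimum satisfies an inclusion–exclusion formula that SQL can evaluate. If they fail to add on even one database, copies of that database simulate every flow network.

(3) *Small violations.* Modularity is a condition on infinitely many databases. We show that any violation can be transferred to a domain of computable size, which makes the condition decidable.

Figure 1 summarizes the results. Its second line is the setting of the responsibility analysis in [18].

| Setting | Expressible in SQL exactly when | Hardness otherwise |
|---|---|---|
| Any union of conjunctive queries; duplicates allowed; any row may be endogenous | the query is modular (decidable) | maximum flow; P-hard for binary multiplicities |
| Conjunctive query without self-joins; no duplicates; each relation endogenous or exogenous | the tuple's atom has no bridge | bipartite matching |

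*Figure 1: Computing responsibility in non-recursive SQL with equality tests on data values.*

**Contributions and outline.** After the definitions (Section 2), we make three contributions.

- We give one recurrence that computes responsibility in SQL for every modular query (Sections 3.1 and 3.2).
- We prove that, over databases with duplicates, no other union of conjunctive queries admits such an SQL query, and that the criterion is decidable (Sections 3.3 and 3.4).
- We give a syntactic dichotomy for self-join-free conjunctive queries over duplicate-free databases (Section 4).

Section 5 discusses related work and Section 6 concludes. The proofs are in the Appendix.

## 2 Query Responsibility and SQL

A *fact* is a ground atom. A database $D$ is a finite set of *rows*. Each row has an identifier, carries a fact, and is endogenous or exogenous. Several rows may carry the same fact, and each is deleted separately.

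We fix a Boolean union of conjunctive queries (UCQ) $q$, evaluated on the set of facts of $D$, and study data complexity. An answer to a non-Boolean query is handled by substituting it into the query. Each disjunct of $q$ has between $1$ and $m$ atoms, $r\ge1$ bounds the arities, and $C$ is the set of constants of $q$.

**Definition 2.1 (Responsibility [18]).** Let $t$ be an endogenous row. A *contingency* for $t$ is a set $\Gamma$ of endogenous rows such that $D-\Gamma\models q$ and $D-\Gamma-t\not\models q$. Let $\kappa(t)$ be the least size of a contingency, or $\infty$ if none exists. The row is a *cause* if $\kappa(t)<\infty$, and its *responsibility* is $\rho_t=1/(1+\kappa(t))$. A cause of maximum responsibility is *most responsible*.

**Definition 2.2 (Resilience [9]).** The *resilience* $\mathrm{res}(D)$ is the least number of endogenous rows whose deletion makes $q$ false, or $\infty$ if this is impossible.

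The following connection is standard; see [3, 9].

**Lemma 2.3 (Responsibility and Resilience).** *Let $t$ be an endogenous row.*

1. *We have $\kappa(t)=\min_W\mathrm{res}(D^W-t)$. Here $W$ ranges over the sets of at most $m$ rows that contain $t$ and satisfy $q$, and $D^W$ is $D$ with the rows of $W$ made exogenous.*
2. *The row $t$ is a most responsible cause if and only if $\mathrm{res}(D-t)<\mathrm{res}(D)$.*

An *SQL query* is a non-recursive relational query with grouping, aggregation and arithmetic, as formalized by aggregate logic [13, 16]. Data values and row identifiers can be tested only for equality. Our upper bounds use `COUNT`, `SUM`, `MIN`, numerical comparisons and rational arithmetic. Our lower bounds allow arbitrary aggregates and arbitrary arithmetic.

Hella, Libkin, Nurmonen and Wong [13] proved that every Boolean query of this kind, on inputs without numerical columns, is *Hanf-local*. That is, for some $d$ it cannot distinguish two inputs related by a bijection that preserves the isomorphism types of radius-$d$ neighborhoods. Applying this to two long paths of equal length gives the following.

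**Proposition 2.4 (Two Paths).** *Consider graphs consisting of two disjoint directed paths, with a marked first vertex $s$ of a path and a marked last vertex $s'$ of a path. No SQL query decides whether $s$ reaches $s'$.*

SQL queries are closed under composition with views. This includes views whose values are tuples of input values and tags from a fixed finite set, since each such value can be stored in several columns.

## 3 Responsibility with Self-Joins and Duplicates

### 3.1 Labelings

In this section a *value* is a domain element outside $C$. We replace each disjunct of $q$ by all queries obtained by substituting constants from $C$ for some of its variables. After this step, variables may be taken to range over values only. We then minimize the union with respect to homomorphisms that send variables to variables and fix constants.

A conjunctive query is *hierarchical* if, for any two variables, the sets of atoms containing them are nested or disjoint. We call $q$ hierarchical if every disjunct of its minimized form is. Labelings are defined for hierarchical $q$.

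The *scope* $\mathrm{sc}(f)$ of a fact is its set of values. Let $A$ be a finite set of values.

- An *$A$-fact* is a fact whose scope contains $A$.
- An *$A$-query* is a UCQ with constants in $C\cup A$ in which every atom mentions every element of $A$. Its variables range over the values outside $A$.
- For an $A$-query $p$ and $B\supseteq A$, the $B$-query $p|B$ says that $p$ holds on the $B$-facts alone. To compute it, substitute elements of $B\setminus A$ for some variables in all possible ways, and keep the disjuncts in which every atom mentions all of $B$. This preserves being hierarchical.
- A *component* is a conjunctive $A$-query that is a single ground atom or whose atoms are connected through shared variables. A *clause* is a possibly empty disjunction of components.

The *clauses of $p$* are the strongest clauses implied by $p$, taken up to equivalence. They form a finite, nonempty, computable set whose conjunction is equivalent to $p$ (Appendix B). To falsify $p$ is therefore to choose one of its clauses and falsify that clause.

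**Definition 3.1 (Labeling).** A *complex* is a finite, possibly empty family $K$ of finite sets of values that is closed under subsets. A *labeling* $\lambda$ of $K$ assigns to each $A\in K$ one of the clauses of

$$p_A=q|A\ \vee\ \bigvee_{B\subsetneq A}\lambda(B)|A .$$

Put $q^\lambda=q\vee\bigvee_{A\in K}\lambda(A)$. A set $A\notin K$ is *open* if all its proper subsets are in $K$. The clauses of $p_A$ are then *available* at $A$, and $\lambda+\beta$ denotes the extension that labels $A$ with the available clause $\beta$.

Every labeling extends to every larger complex, one open set at a time. The definition commutes with renaming values. If $|A|>r$, the only label of $A$ is the empty clause.

A *weighting* $w$ is a finitely supported map from facts to $\mathbb N\cup\{\infty\}$. It is *finite* if it never takes the value $\infty$. We write $w_A$ for its restriction to $A$-facts. A weighting or labeling is *on $V$* if it involves only values from $V$.

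Let $\mathrm{res}(w;\lambda)$ be the least weight of a set of facts whose removal from the support of $w$ falsifies $q^\lambda$. A database defines a weighting by counting the rows that carry each fact, with weight $\infty$ if one of them is exogenous. Its resilience is then $\mathrm{res}(w;\lambda)$ for the empty labeling.

A labeling $\nu$ *forbids* $f$ if $\{f\}\models\nu(\mathrm{sc}(f))$. We write $\mathrm{cost}(w,\nu)$ for the total weight of the forbidden facts.

**Lemma 3.2 (Labelings).** *Let $\lambda$ be a labeling of $K$.*

1. *(Branching) For each open set, $\mathrm{res}(w;\lambda)=\min_\beta\mathrm{res}(w;\lambda+\beta)$, where $\beta$ ranges over the available clauses.*
2. *(Normal form) Let $K'\supseteq K$ be a nonempty complex containing all scopes in the support of $w$. Then $\mathrm{res}(w;\lambda)=\min_\nu\mathrm{cost}(w,\nu)$, where $\nu$ ranges over the extensions of $\lambda$ to $K'$.*
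3. *(Gluing) Let $w=\sum_j w_j$. Suppose that $K$ is nonempty and contains $\mathrm{sc}(f)\cap\mathrm{sc}(f')$ whenever $f$ and $f'$ lie in the supports of different summands. Then $\mathrm{res}(w;\lambda)=\sum_j\mathrm{res}(w_j;\lambda)$.*

Exogenous rows can enforce any available label.

**Lemma 3.3 (Pins).** *Let $A$ be open for $\lambda$, and let $\beta$ be available at $A$. There is a finite set $\Pi$ of $A$-facts, called a pin for $\beta$, whose values outside $A$ are fresh and which has the following properties.*

1. *It satisfies every clause available at $A$ except $\beta$, and does not satisfy $\beta$.*
2. *If $\mu\supseteq\lambda$ labels $A$ and avoids the fresh values, then a subset of $\Pi$ satisfies $q^\mu$ exactly when it satisfies $\mu(A)$.*
3. *If $w$ avoids the fresh values, then $\mathrm{res}(w+\infty\cdot\mathbf 1_\Pi;\lambda)=\mathrm{res}(w;\lambda+\beta)$.*

### 3.2 Modular Queries

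A matrix is *additive* if it is the sum of a function of its row index and a function of its column index.

**Definition 3.4 (Modular Query).** A *violation* consists of a labeling $\lambda$, two distinct open sets $B,B'$, and a finite weighting $w$, such that

$$J(\beta,\beta')=\mathrm{res}(w;\lambda+\beta+\beta')$$

is not additive. Here $\beta$ and $\beta'$ range over the clauses available at $B$ and $B'$. A UCQ is *modular* if it is hierarchical and has no violation.

**Example 3.5 (A violation).** For $q_1$, the only label of $\emptyset$ is $q_1$ itself. A set $\{a\}$ has four available clauses. Each forbids either $R(a)$ or all $S$-facts leaving $a$, and either $T(a)$ or all $S$-facts entering $a$.

Let $w$ give weight one to the single fact $S(a,b)$. The cost is one if the label of $\{a\}$ forbids leaving facts or the label of $\{b\}$ forbids entering facts, and zero otherwise. This is not additive.

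**Example 3.6 (A cancellation).** For $q_2$, fix a finite weighting and a pair $(a,b)$, and put $s_i=w(S_i(a,b))$. The two middle disjuncts force us to delete one of four pairs of facts, with indices $\{1,4\}$, $\{2,3\}$, $\{3,4\}$ or $\{1,2\}$. The first two choices always suffice. The third needs $R(a)$ to be absent or deleted, and the fourth needs the same of $T(b)$. Define

$$c_{ab}=\min(s_1+s_4,\ s_2+s_3),\quad u_{ab}=\max(0,\ c_{ab}-s_3-s_4),\quad v_{ab}=\max(0,\ c_{ab}-s_1-s_2).$$

Deleting $R(a)$ saves $u_{ab}$, and deleting $T(b)$ saves $v_{ab}$. Since $\sum_i s_i\ge 2c_{ab}$, at most one saving is positive. The savings therefore add, and the resilience is

$$\sum_{a,b}c_{ab}+\sum_a\min\Big(0,\ w(R(a))-\sum_b u_{ab}\Big)+\sum_b\min\Big(0,\ w(T(b))-\sum_a v_{ab}\Big).$$

This is an SQL query, so $q_2$ is modular by Corollary 3.12 below.

One formula covers all modular queries.

**Theorem 3.7 (Inclusion–Exclusion).** *Let $q$ be modular and let $w$ be a finite weighting on a finite set $V$. For $A\subseteq V$ and a labeling $\mu$ of $2^A$, put $T_A(\mu)=\mathrm{res}(w_A;\mu)$. Then*

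$$T_A(\mu)=\sum_{\substack{\mathrm{sc}(f)=A\\ \mu\text{ forbids }f}}w(f)\ -\sum_{A\subsetneq B\subseteq V}(-1)^{|B\setminus A|}\min_{\nu}T_B(\nu),\tag{1}$$

*where $\nu$ ranges over the labelings of $2^B$ that extend $\mu$. The resilience of $w$ is $\min_\mu T_\emptyset(\mu)$.*

Only subsets of scopes contribute to (1), so the recurrence ends after $r+1$ levels.

**Corollary 3.8 (Modular Queries).** *If $q$ is modular, one can construct SQL queries that compute resilience and all responsibilities, for every partition into endogenous and exogenous rows. Resilience and the set of most responsible causes can be computed in linear time, with unit-cost arithmetic and hashing.*

### 3.3 Hard Queries

Every query that is not modular lets us build interacting choices along the edges of any bipartite graph.

**Lemma 3.9 (Coupling).** *Let $q$ be a UCQ that is not modular. There are finite sets $L,L'$, a non-additive matrix $J:L\times L'\to\mathbb N$, and functions $e_k$ with the following properties. For $k$ in $L$ (or $L'$), the function $e_k$ maps $L$ (or $L'$) to $\mathbb N$ and vanishes exactly at $k$.*

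1. *Given a bipartite graph $G$ with sides $U,U'$ and no isolated vertices, and coefficients $a_{v,k},b_{uv}\in\mathbb N$, one can construct a database $D$ with $\mathrm{res}(D)=\min_\ell\Psi(\ell)$, where*
$$\Psi(\ell)=\sum_{v,k}a_{v,k}\,e_k(\ell_v)+\sum_{uv\in E(G)}b_{uv}\,J(\ell_u,\ell_v).$$
*The minimum is over maps $\ell$ sending $U$ to $L$ and $U'$ to $L'$.*
2. *Given also $s\in U$ and distinct $k_0,k_1\in L$, one can add a bounded number of endogenous rows, one of them $t$, to obtain a database $D^+$ as follows. If all minimizers of $\Psi$ have $\ell_s=k_0$, then $t$ is a most responsible cause in $D^+$. If all have $\ell_s=k_1$, it is not.*

*Both databases consist of a fixed part and copies of fixed patterns for the vertices and edges of $G$, with multiplicities affine in the coefficients.*

**Theorem 3.10 (Hard Queries).** *Let $q$ be a UCQ that is not modular. Over databases with duplicates, the following hold even if all rows are endogenous.*

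1. *No SQL query computes resilience, responsibility, or the set of most responsible causes.*
2. *Deciding whether a network has a flow of a given value reduces in logspace to deciding whether a row is a most responsible cause. The latter problem is P-hard for binary multiplicities. It is hard for NL and for bipartite matching when rows are listed individually.*

### 3.4 The Dichotomy

It remains to make the criterion effective. Simply merging values of a violation does not work, because two sets with different labels may become the same set. We instead spread the weight of each fact over many copies in a bounded domain.

**Theorem 3.11 (Small Violations).** *From a hierarchical UCQ one can compute a number $N$ such that, if the query has a violation, it has one on at most $N$ values.*

**Corollary 3.12 (SQL Dichotomy).** *For a Boolean UCQ $q$ over databases with duplicates, the following are equivalent:*

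- *$q$ is modular;*
- *an SQL query computes resilience;*
- *an SQL query computes all responsibilities;*
- *an SQL query returns the most responsible causes.*

*This holds both when the endogenous rows are specified in the input and when all rows are endogenous. It is decidable whether $q$ is modular.*

*Proof.* The equivalences follow from Corollary 3.8 and Theorem 3.10. To decide modularity, first test whether $q$ is hierarchical. If it is, enumerate the labelings and pairs of open sets on $N$ values. By Lemma 3.2, each entry of $J$ is a minimum of finitely many explicit linear forms in the weights. The existence of a violating weighting is thus a sentence of linear arithmetic, which is decidable. ∎

## 4 Responsibility without Self-Joins or Duplicates

We now take the setting of [18, Section 4.1]. The query $q$ is conjunctive and has no self-joins, there are no duplicates, and each relation is declared endogenous or exogenous. The constructions of Section 3.3 may be unavailable here, and the answer depends on the relation of the tuple. We therefore fix an endogenous atom $g_0$ and consider the tuples of its relation.

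Two variables are *adjacent* if they occur in a common atom. The *trace* of an atom $g$ on a set $Y$ of variables is $\mathrm{Var}(g)\cap Y$. A *minimal trace* on $Y$ is an inclusion-minimal set among the nonempty traces of endogenous atoms.

**Definition 4.1 (Bridge).** A *bridge* for $g_0$ consists of a connected set $Y$ of variables meeting $\mathrm{Var}(g_0)$, two distinct minimal traces $M_1,M_2$ on $Y$, and a path from $M_1\setminus M_2$ to $M_2\setminus M_1$ inside $Y\setminus(M_1\cap M_2)$.

**Theorem 4.2 (Bridge Dichotomy).** *Let $q$ be a Boolean conjunctive query without self-joins, over duplicate-free databases in which each relation is declared endogenous or exogenous. Let $g_0$ be an endogenous atom.*

- *If $g_0$ has no bridge, an SQL query computes the responsibilities of its tuples.*
- *If $g_0$ has a bridge, no SQL query does. Moreover, computing the size of a maximum bipartite matching reduces in logspace to computing one such responsibility.*

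**Example 4.3.** Let all relations be endogenous. The query $R(x,y),S(y,z)$ illustrates the flow algorithm in [18], but it has no bridge. Let $n_R(b)$ and $n_S(b)$ count the tuples with $y=b$. If $n_S(b)>0$, then

$$\kappa(R(a,b))=n_R(b)-1+\sum_{b'\ne b}\min(n_R(b'),n_S(b')).$$

The query $R(x,u_1,y),S(y,u_2,z),T(z,u_3,w)$ is shown to be hard for logspace in [18]. It has a bridge: take all variables, the traces of $R$ and $T$, and the path $y,z$. Bipartite matching is NL-hard [6], so this responsibility problem is not in logspace unless $\mathrm L=\mathrm{NL}$.

In $A(x),R(x,y),S(x,y,z),T(x,z)$, the atom $A$ has no bridge, while $R$ has one with $Y=\{y,z\}$.

## 5 Related Work

**Causality and responsibility.** The underlying notions are due to Halpern and Pearl [12] and Chockler and Halpern [7]. Meliou et al. [18] adapted them to queries. Freire et al. introduced resilience, corrected the self-join-free dichotomy of [18], and later classified some queries with self-joins [9, 10]. Bertossi and Salimi [3] related most responsible causes to minimum hitting sets. Makhija and Gatterbauer [17] proved PTIME versus NP-complete dichotomies for self-join-free queries under bag semantics.

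**Valued constraints.** Bodirsky, Semanišinová and Lutz [5] expressed resilience over bags as a valued constraint satisfaction problem and obtained a dichotomy for Berge-acyclic UCQs. Bodirsky and Semanišinová [4] obtained one for UCQs over a single binary relation. Our labelings follow the same viewpoint but locate a different boundary. The reduction from many labels to two in Appendix D adapts an idea of Thapper and Živný [19].

**Probabilistic databases.** Hierarchical queries, the elimination of constants, and conjunctive normal forms over components are tools from the work of Dalvi and Suciu [8]. Their inclusion–exclusion ranges over clauses of the query. Formula (1) ranges over sets of data values, and applies to some queries that are #P-hard in their setting.

**Rewriting into SQL.** Our inexpressibility proofs use the locality of aggregate logic [13, 16]. The closest classification in spirit is that of Amezian El Khalfioui and Wijsen [2], who study when range consistent answers to self-join-free aggregation queries can be expressed in this logic.

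**Finite constructions.** The bounded domain in Appendix E is modeled on the valuation functions used to extend partial automorphisms; see [14]. That appendix also uses the fact that consistent local distributions are marginals of a signed measure. Abramsky and Brandenburger [1] prove this for product spaces, and we prove the version needed for labelings.

## 6 Conclusions

Over databases with duplicates, the causes of a UCQ can be ranked in SQL exactly when the query is modular. The property is decidable, and one recurrence supplies the rewriting. For every other query, recognizing a top-ranked cause is already as hard as maximum flow. Without self-joins or duplicates, bridges give the corresponding boundary.

We have not classified queries with self-joins when duplicates are prohibited or when some relations must be entirely exogenous. Our algorithm applies in those cases, but further queries become easy. The complexity of deciding modularity also remains open.

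# Appendix

## A Nomenclature

| Symbol | Meaning |
|---|---|
| $C,\ r$ | constants of $q$; bound on the arities |
| $\kappa(t),\ \rho_t$ | least contingency size; responsibility |
| $\mathrm{sc}(f)$ | set of values in the fact $f$ |
| $w,\ w_A$ | weighting; its restriction to $A$-facts |
| $\lambda,\mu,\nu$ | labelings |
| $q^\lambda$ | disjunction of $q$ and all labels of $\lambda$ |
| $\mathrm{res}(w;\lambda)$ | least weight whose removal falsifies $q^\lambda$ |
| $\mathrm{cost}(w,\nu)$ | weight of the facts forbidden by $\nu$ |
| $\Pi$ | pin |

## B Basic Lemmas

**Proof of Lemma 2.3.** (1) If $\Gamma$ is a contingency, then some set $W\subseteq D-\Gamma$ of at most $m$ rows satisfies $q$, and $W$ must contain $t$. Thus $\Gamma$ can be deleted from $D^W-t$, and doing so falsifies $q$. Conversely, any such deletion set avoids $W$ and is a contingency.

(2) If $\mathrm{res}(D)$ is $0$ or $\infty$, both statements are false. Otherwise, deleting a contingency together with $t$ falsifies $q$, so $\kappa(t)\ge\mathrm{res}(D)-1$. Equality holds exactly when $t$ belongs to a minimum falsifying deletion set. Some row does belong to one, and $t$ does exactly when $\mathrm{res}(D-t)<\mathrm{res}(D)$. ∎

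**The clauses of an $A$-query.** The *canonical database* of a conjunctive $A$-query $c$ replaces its variables by distinct fresh values. By composing matches, we see that it satisfies an $A$-query $p$ exactly when $c$ implies $p$.

Write each disjunct of $p$ as the conjunction of its components. Distribute, and discard clauses implied by others. This gives $p\equiv\beta_1\wedge\dots\wedge\beta_j$, where $j\ge1$ and no $\beta_i$ implies another. If the disjuncts of $p$ are hierarchical, so are all components of the $\beta_i$. We claim the following.

> $(\ast)$ Let $\gamma$ be a clause, and let $I$ be a set of indices such that no $\beta_i$ with $i\in I$ implies $\gamma$. Then some finite set of $A$-facts satisfies all these $\beta_i$ but not $\gamma$.

For each $i\in I$, choose a component of $\beta_i$ that does not imply $\gamma$. Take the union of their canonical databases, using disjoint fresh values. A match of a component of $\gamma$ is either a single fact or is connected through fresh values. It would therefore lie inside one canonical database, which is impossible. This proves $(\ast)$.

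Taking all indices in $(\ast)$ shows that every clause implied by $p$ is implied by some $\beta_i$. Hence the $\beta_i$ are exactly the clauses of $p$.

**Proof of Lemma 3.2.** (1) Let $A$ be open. By monotonicity, $p_A$ implies $q^\lambda$. Hence

$$q^\lambda\equiv q^\lambda\vee p_A\equiv\bigwedge_\beta q^{\lambda+\beta}.$$

(2) By repeated branching, it suffices to consider a labeling $\nu$ of $K'$. We show that a subset $I$ of the support satisfies $q^\nu$ exactly when it contains a forbidden fact. One direction is immediate.

For the other, suppose $I\models q^\nu$. Since $q$ implies $\nu(\emptyset)$, some label holds on $I$. Choose a maximal $A\in K'$ with $I\models\nu(A)$, and a component of $\nu(A)$ that holds on $I$. If it is ground, it is a forbidden fact.

Otherwise the component is connected and hierarchical, so some variable occurs in all its atoms. The match sends this variable to a value $a\notin A$. All matched facts are then $A'$-facts, for $A'=A\cup\{a\}$. Thus $A'\in K'$ and $I\models\nu(A)|A'$. This implies $I\models\nu(A')$, contrary to maximality.

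(3) Let $K_j$ be $K$ together with all subsets of scopes in the support of $w_j$. Distinct $K_j$ intersect in $K$. An extension of $\lambda$ to $\bigcup_jK_j$ is therefore an independent choice of an extension to each $K_j$. Apply (2). ∎

**Proof of Lemma 3.3.** Item (1) is $(\ast)$ with $\gamma=\beta$ and the remaining clauses of $p_A$.

For (2), let $I\subseteq\Pi$. If $I$ satisfies $q$, or $\mu(B)$ for some $B\subsetneq A$, then it satisfies $p_A$, because all its facts are $A$-facts. It then satisfies $\mu(A)$. Any labeled set $B\not\subseteq A$ contains a value absent from $\Pi$, so $I\not\models\mu(B)$.

For (3), branching and gluing give

$$\mathrm{res}(w+\infty\cdot\mathbf 1_\Pi;\lambda)=\min_{\gamma}\big[\mathrm{res}(w;\lambda+\gamma)+\mathrm{res}(\infty\cdot\mathbf 1_\Pi;\lambda+\gamma)\big].$$

By (1) and (2), the second term is $0$ for $\gamma=\beta$ and $\infty$ otherwise. ∎

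## C Modular Queries

In the absence of violations, the excess cost of a labeling is a sum of nonnegative local terms.

**Lemma C.1 (Local Excess).** *Let $V$ be finite and let $\lambda$ label $K\subseteq2^V$. Suppose that no violation on $V$ uses $\lambda$ or an extension of it. Then, for every finite weighting $w$ on $V$ and every extension $\nu$ of $\lambda$ to $2^V$,*

$$\mathrm{cost}(w,\nu)=\mathrm{res}(w;\lambda)+\sum_{F\in2^V\setminus K}\delta_F(w_F,\nu).\tag{2}$$

*For fixed $\lambda$, the term $\delta_F$ is nonnegative, depends only on $w_F$ and on the restriction of $\nu$ to $2^F$, and vanishes when $w_F=0$.*

*Proof.* Fix $F\notin K$. Let $\mu_0$ be $\lambda$ together with the labels of $\nu$ on the proper subsets of $F$. Define

$$\delta_F(w_F,\nu)=\mathrm{res}(w_F;\mu_0+\nu(F))-\mathrm{res}(w_F;\mu_0).$$

This has the three stated properties.

Let $\mu$ be any labeling with $\lambda\subseteq\mu\subseteq\nu$ for which $F$ is open. Consider the function $\beta\mapsto\mathrm{res}(w;\mu+\beta)$ on the clauses available at $F$. If $F'\ne F$ is also open, then by assumption

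$$\mathrm{res}(w;\mu+\beta+\beta')=g(\beta)+h(\beta')$$

for some $g,h$. By branching, our function equals $g+\min h$. Labeling $F'$ with $\nu(F')$ therefore changes it only by a constant.

Repeat this step until we reach the restriction $\mu^*$ of $\nu$ to all sets that do not contain $F$. This is possible because a minimal unlabeled set not containing $F$ is open. The labeling $\mu^*$ labels the scope of every fact that is not an $F$-fact. The normal form gives

$$\mathrm{res}(w;\mu^*+\beta)=\mathrm{cost}(w-w_F,\nu)+\mathrm{res}(w_F;\mu^*+\beta).$$

Now apply the same extension process to $w_F$, starting from $\mu_0$. We conclude that $\mathrm{res}(w;\mu+\beta)$ and $\mathrm{res}(w_F;\mu_0+\beta)$ differ by a constant independent of $\beta$. Subtracting their minima yields

$$\mathrm{res}(w;\mu+\nu(F))-\mathrm{res}(w;\mu)=\delta_F(w_F,\nu).$$

Extend $\lambda$ to $\nu$ one set at a time and sum these equations. Since $\mathrm{res}(w;\nu)=\mathrm{cost}(w,\nu)$, we obtain (2). ∎

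**Proof of Theorem 3.7.** Fix an extension $\nu^*$ of $\mu$ to $2^V$. For $A\subseteq B\subseteq V$, Lemma C.1 gives

$$\mathrm{cost}(w_B,\nu^*)=\mathrm{res}(w_B;\mu)+\sum_{F\not\subseteq A}\delta_F(w_{B\cup F},\nu^*).$$

Multiply by $(-1)^{|B\setminus A|}$ and sum over $B$.

For each $F$, choose $a\in F\setminus A$. Adding $a$ to $B$, or removing it, reverses the sign and preserves $B\cup F$. Thus all $\delta$-terms cancel.

On the left, a forbidden $A$-fact $f$ receives the coefficient $\sum_{A\subseteq B\subseteq\mathrm{sc}(f)}(-1)^{|B\setminus A|}$. This is one if $\mathrm{sc}(f)=A$ and zero otherwise. Hence

$$\sum_{\substack{\mathrm{sc}(f)=A\\ \mu\text{ forbids }f}}w(f)=\sum_{A\subseteq B\subseteq V}(-1)^{|B\setminus A|}\mathrm{res}(w_B;\mu).$$

By branching, $\mathrm{res}(w_B;\mu)=\min_\nu T_B(\nu)$, which gives (1). The last assertion is branching at $\emptyset$. ∎

**Proof of Corollary 3.8.** Give each endogenous row weight $1$ and each exogenous row weight $|D|+1$, and sum these weights for each fact. A resulting resilience above $|D|$ represents $\infty$.

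For $j=r,r-1,\dots,0$, define a table indexed by the $j$-tuples of distinct values that occur together in a fact. For $j=0$ it has one entry. Each tuple orders a set $A$. Up to renaming, the labelings of $2^A$ form a fixed finite list, and the table has one column $T_A(\mu)$ for each.

In (1), each minimum is over a fixed set of columns. To obtain the sum over $|B|=j+i$, group table $j+i$ by its first $j$ values and divide by $i!$. This defines resilience by a fixed, non-recursive sequence of SQL views.

For responsibility, carry the identifiers of $t$ and of the at most $m$ rows of $W$ as additional grouping columns. Evaluate the same views for $D^W-t$, and apply Lemma 2.3(1).

For the time bound, each fact creates a constant number of table entries, and each entry contributes to a constant number of others. The tables are therefore built in linear time. Deleting one row changes only entries indexed by values of its fact, and each affected sum can be corrected by the changes in its summands. So $\mathrm{res}(D-t)$ takes constant additional time per row. Apply Lemma 2.3(2). ∎

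## D Hard Queries

**Proof of Lemma 3.9.** In both cases below, we obtain item (2) by arranging that

$$\mathrm{res}(D^+)=\min_\ell\big[\Psi(\ell)+\varepsilon^+(\ell_s)\big],\qquad \mathrm{res}(D^+-t)=\min_\ell\big[\Psi(\ell)+\varepsilon^-(\ell_s)\big],\tag{3}$$

where $\varepsilon^\pm:L\to\mathbb N$ satisfy $\varepsilon^+(k_0)=1$ and $\varepsilon^+(k_1)=\varepsilon^-(k_0)=\varepsilon^-(k_1)=0$.

This suffices. If all minimizers have $\ell_s=k_0$, then by integrality the two values in (3) are $\min\Psi+1$ and $\min\Psi$. If all have $\ell_s=k_1$, both values are $\min\Psi$. Lemma 2.3(2) then applies.

*Case 1: $q$ is not hierarchical.* Some disjunct $c$ has variables $x,y$ and three atoms: $g_1$ contains $x$ but not $y$, $g_2$ contains both, and $g_3$ contains $y$ but not $x$.

Give every vertex $v$ of $G$ a new pendant neighbor $v^*$ on the opposite side. For each edge $uv$ of the enlarged graph, with $u$ on the side of $U$, include the facts of $c[u/x,v/y]$. The other variables of $c$ are treated as fixed values. Call the copies of $g_1$ and $g_3$ *vertex facts*, and the copies of $g_2$ *edge facts*. All other facts are exogenous.

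Consider a subinstance containing all these other facts. We claim that it satisfies $q$ exactly when it contains some edge fact together with the vertex facts of both endpoints. This condition is clearly sufficient.

For necessity, let $h$ be a match of a disjunct, and let $\pi$ send the two sides of the graph to $x$ and $y$. Then $\pi h$ is a homomorphism into $c$. Since $q$ is minimized, the disjunct is $c$ and $\pi h$ is an automorphism. After composing with its inverse, we may assume that $\pi h$ is the identity. Then $h(g_1),h(g_2),h(g_3)$ are the required facts.

Put $L=L'=\{0,1\}$, where $1$ means that the vertex fact is kept. Set

$$e_0(\ell)=\ell,\qquad e_1(\ell)=1-\ell,\qquad J(\ell,\ell')=\ell\ell'.$$

The vertex fact of $v$ gets multiplicity $a_{v,1}$, and that of $v^*$ is exogenous. The edge fact of $vv^*$ gets multiplicity $a_{v,0}$, and that of an original edge $uv$ gets multiplicity $b_{uv}$. A fact of multiplicity zero is absent, which is the same as being deletable for free. The claim gives item (1).

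For (3), let $t$ be one further row for the fact with multiplicity $a_{s,k_1}$. Then $\varepsilon^+=e_{k_1}$ and $\varepsilon^-=0$.

*Case 2: $q$ has a violation $(\lambda,B,B',w)$ on a finite set $V$.* Let $L,L'$ be the clauses available at $B,B'$, and let $J$ be the matrix of the violation. Distinct open sets are incomparable. For each edge $uv$, define an injective renaming of $V$ by

$$\sigma_{uv}(a)=\begin{cases}a&a\in B\cap B',\\ (a,u)&a\in B\setminus B',\\ (a,v)&a\in B'\setminus B,\\ (a,uv)&\text{otherwise.}\end{cases}$$

Write $B_u=\sigma_{uv}(B)$ and $B_v=\sigma_{uv}(B')$. The images of $V$ for two different edges intersect in $B_u$ if the edges share the vertex $u$, and in $B\cap B'$ if they are disjoint. Every new value determines the value of $V$ that it copies. The labelings $\sigma_{uv}(\lambda)$ therefore agree where they overlap, and their union is a labeling $\lambda^*$. The sets $B_v$, for all vertices $v$, are distinct and open for $\lambda^*$. Their available clauses are copies of $L$ or $L'$.

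For each vertex $v$ and available clause $k$, take a copy $\Pi_{v,k}$ of a fixed pin for $k$, with its own fresh values. Let $e_k(\ell)$ be the least number of its facts whose deletion falsifies $\ell$. By Lemma 3.3(1), this vanishes exactly at $k$. Put

$$w^*=\sum_{uv}b_{uv}\,\sigma_{uv}(w)+\sum_{v,k}a_{v,k}\,\mathbf 1_{\Pi_{v,k}}.$$

Branch on all sets $B_v$, giving them labels $\ell_v$. Scopes from different summands intersect inside some $B_v$, so gluing applies. An edge summand is affected only by labels on subsets of $\sigma_{uv}(V)$. These are $\sigma_{uv}(\lambda)$, $\ell_u$ and $\ell_v$, so it contributes $b_{uv}J(\ell_u,\ell_v)$. A pin summand contributes $a_{v,k}e_k(\ell_v)$, by Lemma 3.3(2). Thus $\mathrm{res}(w^*;\lambda^*)=\min\Psi$.

Now remove the labels of $\lambda^*$ one at a time, always from a maximal set. By Lemma 3.3(3), each can be replaced by an exogenous pin with new fresh values. These pins are copies of fixed pins for the labels of $\lambda$. When no labels remain, we have the database $D$.

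For (3), list the facts $f_1,f_2,\dots$ of one more pin for $k_1$ at $B_s$. Let $i$ be least such that $\{f_1,\dots,f_i\}$ satisfies $k_0$. Add one endogenous row for each of these $i$ facts, and let $t$ be the last. These rows form one more summand in the gluing argument. Under $k_0$ its cost is one with $t$ and zero without $t$. Under $k_1$ both costs are zero. ∎

Next we restrict each vertex to two labels. Call two labels *adjacent* if they are exactly the minimizers of some nonnegative integer combination of the functions $e_k$.

**Lemma D.1 (Two Labels).** *There are adjacent $k_0,k_1\in L$ and adjacent $k_0',k_1'\in L'$ with*

$$J(k_0,k_0')+J(k_1,k_1')-J(k_0,k_1')-J(k_1,k_0')<0.$$

*Proof.* We first show that adjacency makes $L$ connected. Associate with $\ell\in L$ the point $(e_k(\ell))_{k\in L}$. Each point uniquely minimizes one coordinate. The points are therefore distinct, and no three are collinear. Consequently, the vectors $a$ for which three labels tie under $\sum_ka_ke_k$ lie in finitely many subspaces of codimension two.

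Every label is the unique minimizer on a nonempty open set of positive vectors $a$. Join two such open sets by a segment with rational endpoints that avoids those subspaces. The minimizer changes at finitely many rational points, each with exactly two minimizers. Clearing denominators gives a path of adjacent labels. The same argument applies to $L'$.

Since $J$ is not additive, the displayed difference is nonzero for some two pairs of labels. Join each pair by a path. The difference telescopes into a sum of such differences over pairs of edges, so one of these is nonzero. Exchange $k_0'$ and $k_1'$ if it is positive. ∎

**Proof of Theorem 3.10.** Take a directed network with nonnegative integer capacities, source $s$, sink $s'$ and an integer threshold $\tau\ge1$. We may assume that it has no loops or isolated vertices. Subdivide every arc, giving both halves its capacity. The underlying graph $G$ is bipartite, and we put the original vertices in $U$. For Boolean variables $z_v$, define

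$$\Phi(z)=2\sum_{(u,v)}\mathrm{cap}(u,v)\,z_u(1-z_v)+(2\tau-1)(1-z_s)+2\tau z_{s'}.$$

Let $\phi$ be the maximum flow value. The minimum of $\Phi$ subject to $z_s=0$ is $2\tau-1$. By the max-flow min-cut theorem, its minimum subject to $z_s=1$ is $\min(2\phi,2\tau)$. So all minimizers have $z_s=0$ if $\phi\ge\tau$, and all have $z_s=1$ otherwise.

*Realizing $\Phi$.* Identify the labels $k_z$ and $k'_z$ of Lemma D.1 with $z\in\{0,1\}$. On these labels, $J(z,z')$ is $-dzz'$ plus an affine function with integer coefficients, for an integer $d>0$. The functions $e_{k_0},e_{k_0'}$ are positive integer multiples of $z$, and $e_{k_1},e_{k_1'}$ are positive integer multiples of $1-z$. Let $n_0$ be the product of the four multipliers.

Give each edge the coefficient $b_{uv}=2n_0\,\mathrm{cap}$, where $\mathrm{cap}$ is the capacity of its arc. Then $dn_0\Phi-\sum b_{uv}J$ is affine, with coefficients divisible by $n_0$. Up to a constant, each of its linear terms is a nonnegative integer multiple of one of the four functions above. We can thus choose the $a_{v,k}$ so that $\Psi=dn_0\Phi+\text{constant}$ on Boolean labels.

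At each vertex, also add $M$ times a fixed combination whose minimizers are its two Boolean labels. Choose $M$ larger than the greatest possible total of the earlier terms involving any one vertex. Replacing a non-Boolean label by a Boolean one now strictly decreases $\Psi$. Hence $\Psi$ and $\Phi$ have the same minimizers. By Lemma 3.9,

$$t\text{ is a most responsible cause in }D^+\iff\phi\ge\tau .$$

*Removing exogenous rows.* If there are exogenous rows, replace each by $|D^+|$ endogenous copies, indexed by the rows of $D^+$. Both values in (3) are finite, and hence smaller than $|D^+|$. The replacement preserves them, so it preserves the equivalence.

*Complexity.* The construction takes logarithmic space. The flow threshold problem with binary capacities is P-complete [11, 15]. For unit capacities and polynomially bounded $\tau$, all multiplicities are polynomially bounded. This case includes directed reachability and bipartite matching.

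*Inexpressibility.* Apply the construction to the graphs of Proposition 2.4, with unit capacities and $\tau=1$. Degrees are at most two, so $M$ can be a fixed constant. The coefficients at a vertex depend only on its side, its in-degree and out-degree, and whether it is marked.

Each value and row of $D^+$ is therefore a tagged copy of a vertex or edge, with the fixed part attached to $s$. So $D^+$ and $t$ are defined by an SQL view of the graph. Removing the exogenous rows takes one further Cartesian product.

An SQL query for the most responsible causes would now decide whether $s$ reaches $s'$, contrary to Proposition 2.4. A query for responsibility would yield one for the most responsible causes. So would a query for resilience, by Lemma 2.3(2). ∎

## E Small Violations

**Proof of Theorem 3.11.** Fix a finite set $V$ that carries a violation. Among the violations on $V$, choose $(\lambda,B,B',w)$ with as many labeled sets as possible. Both open sets have more than one available clause, so $A=B\cup B'$ has at most $2r$ elements.

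Choose clauses $\beta_0,\beta_1$ at $B$ and $\beta'_0,\beta'_1$ at $B'$ such that, with $\lambda_{ij}=\lambda+\beta_i+\beta'_j$,

$$\mathrm{res}(w;\lambda_{00})+\mathrm{res}(w;\lambda_{11})<\mathrm{res}(w;\lambda_{01})+\mathrm{res}(w;\lambda_{10}).\tag{4}$$

By maximality, Lemma C.1 applies to each $\lambda_{ij}$. For $i=0,1$, let $\nu_i$ be a minimum-cost extension of $\lambda_{ii}$ to $2^V$. We transfer (4) to a bounded domain without increasing its left side or decreasing its right side.

*Step 1: The domain.* Call $Y\subseteq V\setminus A$ *small* if $|Y|\le r$. For an injection $\iota:Y\to[r]$, the *type* of $(Y,\iota)$ consists of the restrictions of $\lambda,\nu_0,\nu_1$ to $2^{A\cup Y}$, with $Y$ renamed by $\iota$. Here $1,\dots,r$ are treated as new values.

The number of types is at most a number $n$ computable from $q$. Encode them by distinct elements of $\mathbb Z_n$, and put

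$$V'=A\ \cup\ \{(i,\chi): i\in[r],\ \chi:2^{[r]}\to\mathbb Z_n\}.$$

This set has at most $N=2r+rn^{2^r}$ elements.

An *embedding* of a small set $Y$ is a map $h(y)=(\iota(y),\chi_y)$ such that $\iota$ is injective and, for every nonempty $Z\subseteq Y$,

$$\sum_{y\in Z}\chi_y(\iota(Z))=\text{the code of the type of }(Z,\iota|_Z).\tag{5}$$

We extend embeddings by the identity on $A\cup C$. Restrictions of embeddings are embeddings.

Every embedding of $Y\setminus\{y\}$ has the same positive number of extensions to $Y$. Indeed, once $\iota(y)$ is chosen, the equations with $y\in Z$ fix distinct coordinates of $\chi_y$ and leave the others free. It follows that a uniformly random embedding of $Y$ restricts to a uniformly random embedding of each subset.

*Step 2: The new instance.* Let $K'$ consist of all subsets of sets $A\cup h(Y)$, where $Y$ is small and $h$ is an embedding. By (5), the set $h(Y)$ determines the type of $(Y,\iota)$. Two embeddings therefore transport the same labels to their common image. We obtain well-defined labelings $\nu'_0,\nu'_1$ of $K'$, and a labeling $\lambda'$ of a subcomplex.

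The sets $B,B'$ are open for $\lambda'$ and have the same available clauses as before. Define $\lambda'_{ij}$ accordingly. Then $\nu'_i$ extends $\lambda'_{ii}$.

Define rational weights by

$$w'(f')=\sum_f w(f)\Pr[h(f)=f'],$$

where, for each $f$, the map $h$ is a uniform embedding of $\mathrm{sc}(f)\setminus A$. We clear denominators at the end. Embeddings preserve which facts are forbidden, so

$$\mathrm{res}(w';\lambda'_{ii})\le\mathrm{cost}(w',\nu_i')=\mathrm{cost}(w,\nu_i)=\mathrm{res}(w;\lambda_{ii}).$$

It remains to prove $\mathrm{res}(w';\lambda'_{01})\ge\mathrm{res}(w;\lambda_{01})$. The case of $\lambda_{10}$ is symmetric.

*Step 3: Pulling back a solution.* Let $\nu'$ be a minimum-cost extension of $\lambda'_{01}$ to $K'$. For small $Y$, pull $\nu'$ back along a uniform embedding. This gives a probability distribution $\xi_Y$ on the labelings of $2^{A\cup Y}$ that agree with $\lambda_{01}$ wherever the latter is defined. By Step 1, the marginal of $\xi_Y$ on $2^{A\cup Z}$ is $\xi_Z$ whenever $Z\subseteq Y$. Moreover,

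$$\mathrm{res}(w';\lambda'_{01})=\sum_f w(f)\Pr_{\mu\sim\xi_{\mathrm{sc}(f)\setminus A}}[\mu\text{ forbids }f].\tag{6}$$

We construct a signed measure $\xi$ of total mass one, on the extensions of $\lambda_{01}$ to $2^V$, that has all the $\xi_Y$ as marginals.

Fix a rule for labeling an open set $F$. The rule uses $\lambda_{01}(F)$ if it is defined. Otherwise it chooses an available clause as a function of $F$ and the labels of its proper subsets. For a labeling $\mu$ of $2^{A\cup Y}$ that agrees with $\lambda_{01}$, let $\mathrm{ext}(\mu)$ be its completion to $2^V$ by this rule. This completion extends $\lambda_{01}$. By induction on set size, its restriction to $2^{A\cup Z}$ depends only on the restriction of $\mu$ to $2^{A\cup(Y\cap Z)}$.

Start with the image of $\xi_\emptyset$ under $\mathrm{ext}$, and process the nonempty small sets $Y$ in order of size. Let $\eta$ be $\xi_Y$ minus the current marginal for $Y$. Add the image of $\eta$ under $\mathrm{ext}$. This corrects the marginal for $Y$.

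Since the proper subsets of $Y$ have already been corrected, $\eta$ has zero marginal for each of them. By the locality of $\mathrm{ext}$, the addition changes no marginal for a set $Z\not\supseteq Y$. It thus preserves the total mass and all earlier corrections. At the end we have $\xi$.

*Step 4: Comparing costs.* Integrate identity (2), for $\lambda_{01}$, against $\xi$. By (6), the left side becomes $\mathrm{res}(w';\lambda'_{01})$. The first term on the right stays $\mathrm{res}(w;\lambda_{01})$.

A term $\delta_F$ vanishes if $|F|>r$. Otherwise it depends only on labels within $2^F$, so its integral is its expectation under the probability distribution $\xi_{F\setminus A}$. This expectation is nonnegative.

Hence $\mathrm{res}(w';\lambda'_{01})\ge\mathrm{res}(w;\lambda_{01})$, and (4) holds for $w'$ and $\lambda'$. Scaling $w'$ to integers gives a violation on $V'$. ∎

## F Bridge Dichotomy

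**Proof of Theorem 4.2, hardness.** Let $Y,M_1,M_2$ form a bridge, and let $g_1,g_2$ be endogenous atoms with traces $M_1,M_2$. Take a shortest path as in Definition 4.1, so that its interior avoids $M_1\cup M_2$.

Given a bipartite graph $G$, let $\theta_0$ send every variable to a new value $0$. For each edge $uv$, define

$$\theta_{uv}(x)=\begin{cases}0&x\notin Y,\\ 1&x\in M_1\cap M_2,\\ u&x\in M_1\setminus M_2,\\ v&x\in M_2\setminus M_1,\\ uv&\text{otherwise.}\end{cases}$$

Let $D$ consist of the images of the atoms under $\theta_0$ and all $\theta_{uv}$, and put $t=\theta_0(g_0)$.

In each tuple, the variables from $Y$ are either all zero or all nonzero. Since $Y$ is connected, every valuation of $q$ in $D$ is either $\theta_0$ or nonzero throughout $Y$. Since $g_0$ meets $Y$, only $\theta_0$ uses $t$. A contingency is therefore a set of endogenous tuples outside $\theta_0(q)$ that meets every other valuation.

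Such a valuation uses the $g_1$-tuple of some vertex $u$ and the $g_2$-tuple of some vertex $v$. Consecutive variables on the path occur in a common tuple, which forces $uv$ to be an edge. A vertex cover thus gives a contingency of no greater size.

Conversely, an endogenous tuple outside $\theta_0(q)$ comes from an atom with a nonempty trace. By minimality, that trace is not contained in $M_1\cap M_2$. The tuple therefore mentions a vertex or an edge, and all edges $uv$ whose valuation $\theta_{uv}$ uses it share a vertex. So a contingency gives a vertex cover of no greater size. By König's theorem, $\kappa(t)$ is the size of a maximum matching of $G$.

For inexpressibility, take two long paths as in Proposition 2.4. Subdivide the arcs, forget their directions, and delete $s$ and $s'$. The resulting graph has a perfect matching exactly when $s$ and $s'$ were on different paths. The database $D$ is an SQL view of the input, so an SQL query for responsibility would contradict Proposition 2.4. ∎

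The algorithm needs one combinatorial fact.

**Lemma F.1 (Common Variable).** *Let $Y$ be connected and meet an endogenous atom. Suppose that no variable of $Y$ occurs in all endogenous atoms meeting $Y$. Then there are distinct minimal traces $M_1,M_2$ on $Y$ and a path from $M_1\setminus M_2$ to $M_2\setminus M_1$ inside $Y\setminus(M_1\cap M_2)$.*

*Proof.* The minimal traces have empty common intersection, so there are at least two. Choose distinct $M_1,M_2$ with the smallest intersection. If it is empty, connectivity gives the path.

Otherwise, choose $x\in M_1\cap M_2$ and a minimal trace $M_3$ that omits $x$. The set $M_1\cap M_3$ is at least as large as $M_1\cap M_2$ and omits $x$. It therefore contains some $y\notin M_2$. Likewise, $M_2\cap M_3$ contains some $z\notin M_1$. The variables $y,z$ are adjacent and form the path. ∎

**Proof of Theorem 4.2, algorithm.** Fix a valuation $\theta_0$ that uses $t$. Let $X$ be a set of variables, and let $\eta$ assign values to its neighbors outside $X$. An *$X$-match* is an extension of $\eta$ to $X$ that sends every atom meeting $X$ to a tuple of $D$. Define two quantities.

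- $\mathrm{kill}(X,\eta)$ is the least number of endogenous tuples whose deletion destroys all $X$-matches.
- $\mathrm{cont}(X)$, with $\eta$ given by $\theta_0$, is the least number of endogenous tuples outside $\theta_0(q)$ whose deletion destroys all $X$-matches that differ from $\theta_0$ on $\mathrm{Var}(g_0)\cap X$.

Then $\kappa(t)$ is the minimum of $\mathrm{cont}(\mathrm{Var}(q))$ over all choices of $\theta_0$. We evaluate this by three rules.

*Rule 1 (components).* The $X$-matches are products of matches of the connected components of $X$, and different components use different relations. So $\mathrm{kill}(X,\eta)$ is the minimum of its values on the components.

At most one component $Y$ meets $g_0$. If none does, $\mathrm{cont}(X)=0$. Otherwise $\mathrm{cont}(X)=\mathrm{cont}(Y)$, because the protected match $\theta_0$ survives in every other component.

*Rule 2 (no endogenous atom).* If a connected set $Y$ meets no endogenous atom, then $\mathrm{kill}(Y,\eta)$ is $\infty$ if there is a match and $0$ otherwise.

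*Rule 3 (common variable).* Suppose that $Y$ is connected and meets an endogenous atom, and that $x\in Y$ occurs in every such atom. Matches with different values of $x$ share no endogenous tuple.

Let $d_a$ be the cost of destroying the matches with $x=a$. It is zero if there are none. Otherwise it is one if some endogenous atom has trace $\{x\}$ on $Y$, and it is $\mathrm{kill}(Y\setminus\{x\},\eta[a/x])$ if no endogenous atom does. Then

$$\mathrm{kill}(Y,\eta)=\sum_a d_a,\qquad \mathrm{cont}(Y)=\mathrm{cont}(Y\setminus\{x\})+\sum_{a\ne\theta_0(x)}d_a.$$

In the second equation $Y$ meets $g_0$, so $g_0$ contains $x$. All matches with $x\ne\theta_0(x)$ must therefore be destroyed, and none of their endogenous tuples is protected.

The tree of rule applications depends only on $q$ and $g_0$. If some rule always applies, the tree is a finite nesting of existence tests, sums and minima, and so is an SQL query.

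Suppose instead that evaluation stops at a connected set $Y'$ to which no rule applies. Lemma F.1 gives minimal traces $M_1,M_2$ on $Y'$ and a path between them. If the call is to $\mathrm{cont}$, then $Y'$ meets $g_0$ and we have a bridge.

Otherwise, let $Y_1$ be the last set on this branch for which $\mathrm{cont}$ was called. The branch continues through connected sets $Y_2,\dots,Y_{j+1}=Y'$, where $Y_{i+1}$ is a component of $Y_i\setminus\{x_i\}$. Put $Z=\{x_1,\dots,x_j\}$.

An endogenous atom meeting $Y'$ contains all of $Z$. Its other variables in $Y_1$ stay in the same component at every step. Its trace on $Y_1$ is therefore $Z$ together with its trace on $Y'$.

No endogenous atom has a nonempty trace on $Y_1$ contained in $Z$. If one did, and $x_i$ were its variable of largest index, its trace on $Y_i$ would be $\{x_i\}$. Rule 3 would then have made no call to $\mathrm{kill}$.

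It follows that $Z\cup M_1$ and $Z\cup M_2$ are minimal traces on $Y_1$. The same path joins them and avoids their intersection. Since $Y_1$ is connected and meets $g_0$, this is a bridge. Hence evaluation always succeeds when $g_0$ has no bridge. ∎
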